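# Faster Algorithms for Boundary Bin-Pair Selection on Integer Histograms

Claude

*Autonomous unpublished manuscript*

The boundary bin-pair selection problem (BBPS problem) asks for two bins in each of $n$ histograms of length $m$. The chosen bins must have total height at least $T$, and the mass between them must be as large as possible. Jhong and Wu solve it in time $O(nm^2T)$. For histograms with non-negative integer entries, we give a deterministic $O(nmT)$-time algorithm and a randomized algorithm, correct with high probability, with running time
$$\tilde O\big(nm^2+m\cdot\min\{n^{1/3}T^{4/3},\ T\,w^{2/3}\}\big).$$
Here $w$ is the smaller of $T$ and twice the largest entry. In particular, the problem can be solved in time $\tilde O(nm^2+mT^{5/3})$, in which $n$ no longer multiplies $T$. This last bound also holds for computing the optimal values of all capacities up to $T$. As an application, we solve the general multiple-histogram-modification problem exactly in pseudopolynomial time.

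**Keywords:** boundary bin-pair selection, multiple-choice knapsack, dynamic programming, min-plus convolution, multiple histogram modification

## 1. INTRODUCTION

Let $V=(V_1,\dots,V_m)$ be a histogram. Two indices $\ell<r$ select the boundary bins $V_\ell$ and $V_r$ and enclose the area $\sum_{\ell<k<r}V_k$. In the BBPS problem we select such a pair in each of $n$ histograms. We maximize the total enclosed area, subject to the boundary bins summing to at least $T$. The problem comes from the multiple histograms modification (MHM) method for reversible data hiding [2]. There the boundary bins carry the message, and the enclosed pixels stay unchanged.

Jhong and Wu [1] gave dynamic programs with running time $O(nm^2T)$. Their recurrences range over integer capacities, and we assume throughout that the entries are integers, as pixel counts are. Write $H$ for the largest entry and put $w=\min\{T,2H\}$.

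The BBPS problem is a multiple-choice knapsack problem with $n$ classes and $N=O(nm^2)$ alternatives. The bound of [1] matches the classical $O(NT)$ bound for that problem [3]. Recent work gives bounds in terms of the largest weight:

- $O(N+w^4)$ for sorted input, by Pawlewicz [4];
- $\tilde O(N+w^{3.5})$ and $\tilde O(Nw^{3/2})$, by Zhou [5];
- $\tilde O(N+w^2\min\{n,w\})$, by Vaughn [6].

These are strong when $w$ is much smaller than $T$. When $n$ and $w$ are of order $T$, all of the bounds above are at least quadratic in $T$.

More is known when each item is simply taken or left. Bringmann and Cassis [8] solve 0-1 knapsack in time $\tilde O(n+(T+\mathrm{OPT})^{3/2})$, using the monotone convolution of Chi et al. [7]. Bringmann, Dürr and Polak [9] obtain $\tilde O(n+T\sqrt{p})$ and $\tilde O(n+(nwp)^{1/3}T^{2/3})$, where $p$ is the largest profit. For bounded knapsack, a bound truly subquadratic in $w$ is now known [10]. These results do not allow multiple-choice constraints. In particular, the method of [8] handles each scale of weights separately. A histogram may offer pairs at every scale, and only one of them may be used.

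In this paper, we prove the following.

**Main Theorem.** *For histograms with non-negative integer entries, the BBPS problem can be solved*

1. *deterministically in time $O(nmT)$;*
2. *with high probability in time $\tilde O(nm^2+m\min\{n,T\}^{1/3}T^{4/3})$, together with the optimal values for all capacities $0,\dots,T$;*
3. *with high probability in time $\tilde O(nm^2+mT\,w^{2/3})$.*

Part 1 is elementary. Parts 2 and 3 are the main contribution. For fixed $m$ and $n,w=\Theta(T)$, they lower the exponent of $T$ from $2$ to $5/3$.

Random partitioning followed by convolution goes back to Bringmann [11] and is the framework of [8, 9]. The concentration windows in Section 4.1 are taken from that line of work; see [9, 6]. Our addition is a way to handle all scales in one random tree. In each node, we bound the *product* of a solution's weight and its weight without the heaviest pair. If the second factor is large, the product bound makes a convolution cheap. If it is small, a leave-one-out dynamic program finds the solution, however heavy that one pair is.

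## 2. Boundary Bin-Pair Selection Problem

**Problem.** (Boundary Bin-Pair Selection Problem) Given $V^1,\dots,V^n\in\mathbb Z_{\ge0}^m$ with $m\ge2$ and an integer $T\ge1$, choose $1\le\ell_i<r_i\le m$ for every $i$ so that $\sum_i(V^i_{\ell_i}+V^i_{r_i})\ge T$ and $\sum_i\sum_{\ell_i<k<r_i}V^i_k$ is maximum, or report that no such choice exists.

We assume $H\ge1$, since otherwise the instance is infeasible. We use a word RAM in which an entry fits in a word. The notation $\tilde O$ hides factors polylogarithmic in $nmT$. "With high probability" means with probability at least $1-(nmT)^{-c}$, for any fixed $c$.

For a vector $V$, put $P_\ell=\sum_{k\le\ell}V_k$ and $S_r=\sum_{k\ge r}V_k$. The pair $(\ell,r)$ has *weight* $V_\ell+V_r$ and *loss* $P_\ell+S_r$. A *selection* on a set of vectors chooses one pair in each, and its weight and loss are the corresponding sums. Loss plus area is a constant, so we minimize loss. Let $F(u)$ be the least loss of a selection on all $n$ vectors with weight at least $u$, or $\infty$ if there is none.

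We call $(1,m)$ the *end pair*. It has the least loss in its vector. A pair $(\ell,r)$ is *tight* if $V_\ell=\max_{k\le\ell}V_k$ and $V_r=\max_{k\ge r}V_k$. The end pair is tight.

**Lemma 1.** *Every pair can be replaced by a tight pair of no smaller weight and no larger loss. The loss of a tight pair is at most $m$ times its weight.*

**Proof.** Move $\ell$ to a maximum of $V_1,\dots,V_\ell$, and move $r$ to a maximum of $V_r,\dots,V_m$. This proves the first claim. For a tight pair, $P_\ell\le mV_\ell$ and $S_r\le mV_r$. ∎

The min-plus convolution of arrays $G$ and $G'$ is the array $s\mapsto\min_{x+y=s}(G[x]+G'[y])$. We use the following result.

**Fact 1** ([9, Theorem 7], extending [7]). *The min-plus convolution of two non-decreasing sequences of length at most $L$ with entries in $\{0,\dots,M\}$ can be computed by a randomized algorithm, correct with high probability, in time $\tilde O(L\sqrt M)$.*

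We make polynomially many calls to this algorithm. We repeat each call $O(\log(nmT))$ times and take entrywise majorities. Then all calls are correct with high probability, and we treat them as exact from now on.

## 3. A Primitive Algorithm for the BBPS Problem

The two ends of a pair can be chosen one after the other. Write $z^+=\max\{z,0\}$.

**Sweep-BBPS** with input $V^1,\dots,V^n$ and $T$

1. Set $G[0]=0$ and $G[u]=\infty$ for $1\le u\le T$.
2. For each vector $V$ in turn, do the following, where $u$ ranges over $0,\dots,T$.
   - (a) Set $A[u]=G'[u]=\infty$.
   - (b) For $r=2,\dots,m$, first update all entries
   $$A[u]\leftarrow\min\{A[u],\ G[(u-V_{r-1})^+]+P_{r-1}\},$$
   and then update all entries
   $$G'[u]\leftarrow\min\{G'[u],\ A[(u-V_r)^+]+S_r\}.$$
   - (c) Replace $G$ by $G'$.
3. Output $G$.

**Theorem 1.** *Sweep-BBPS computes $F(0),\dots,F(T)$, and an optimal selection for any one of these capacities, in time $O(nmT)$.*

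**Proof.** When $r$ is processed, $A[u]=\min_{\ell<r}(G[(u-V_\ell)^+]+P_\ell)$. Hence at the end of step (b),
$$G'[u]=\min_{\ell<r}\big(G[(u-V_\ell-V_r)^+]+P_\ell+S_r\big).$$
By induction, $G[u]$ is the least loss of a selection of weight at least $u$ on the vectors processed so far. Each vector costs $O(mT)$. Storing the minimizing indices gives the selection. ∎

## 4. Improved Versions of the Primitive Algorithm

We first reduce the number of vectors. Call a pair *admissible* if it is tight and has weight less than $T$. Its weight is then at most $w$. A selection is admissible if all its pairs are.

If the end pairs have total weight at least $T$, they are optimal for every $u\le T$. We therefore assume that their total weight is less than $T$. In particular, they are admissible.

**Lemma 2.** *In time $\tilde O(nm^2+T)$ we can compute a set $U_0$ of $O(\min\{n,T\log 2T\})$ vectors, and at most one selection $\sigma_0$ of weight at least $T$, with the following properties.*

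- *Outside $U_0$, every end pair has weight and loss zero.*
- *For each $u\le T$ with $F(u)<\infty$, either $\sigma_0$ has loss $F(u)$, or some admissible selection on $U_0$ has loss $F(u)$ and weight in $[u,T+w)$.*

**Proof.** Let $\sigma_0$ be a cheapest selection containing a tight pair of weight at least $T$, if there is such a pair. We may take end pairs in all its other vectors, so it is found in time $O(nm^2)$.

Fix $u$. Among the optimal selections for $u$ that use only tight pairs, take one, $\sigma$, with the fewest non-end pairs. If $\sigma$ is not admissible, then $\sigma_0$ is optimal. Suppose that $\sigma$ is admissible. If it has only end pairs, its weight is less than $T$. Otherwise, replacing a non-end pair by the end pair must bring the weight below $u$. In both cases the weight of $\sigma$ is less than $T+w\le2T$.

Call a vector *free* if its end pair has weight zero. Fewer than $T$ vectors are not free, and we put them all in $U_0$. For a free vector $i$, let $\gamma_i(d)$ be the least loss of an admissible pair of weight exactly $d$.

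For $d=1,\dots,w$ in turn, consider the free vectors outside $K_1\cup\dots\cup K_{d-1}$ with finite $\gamma_i(d)$. Let $K_d$ consist of the $\lfloor 2T/d\rfloor$ of them with the smallest values, or of all of them if there are fewer. Add every $K_d$ to $U_0$. Then $|U_0|=O(T\log2T)$, and sorting the pairs gives the time bound.

Call a free vector *misplaced* if $\sigma$ gives it a weight $d\ge1$ but it is not in $K_1\cup\dots\cup K_d$. Take a misplaced vector $i$ with the smallest $d$. Then $|K_d|=\lfloor2T/d\rfloor$, and $\gamma_k(d)\le\gamma_i(d)$ for all $k\in K_d$.

No member of $K_d$ has weight in $[1,d-1]$, since it would be misplaced with a smaller weight. The members cannot all have weight at least $d$, since together with $i$ they would weigh more than $2T$. So some $k\in K_d$ has weight zero.

Give $k$ its best admissible pair of weight $d$, and give $i$ its end pair. The total weight is unchanged, the loss does not increase, and one fewer vector is misplaced. When no misplaced vector remains, all vectors outside $U_0$ have weight zero. By Lemma 1, they also have loss zero. ∎

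From now on, all pairs and selections are admissible. For $U\subseteq U_0$, let $C_U(x)$ be the least loss of a selection on $U$ with weight at least $x$. Adding one vector to $U$ updates $C_U(0),\dots,C_U(Y)$ in time $O(m^2Y)$, by trying all its pairs.

**Definition 1.** A *table* for $U$ is a non-decreasing array $G$, indexed by an interval of non-negative integers, with $G[x]\ge C_U(x)$ for every index $x$. Entries may be $\infty$. The table *covers* a selection of weight $x$ and loss $c$ if $x$ is an index and $G[x]\le c$.

We build tables from *offers*. An offer is a pair $(s,c)$ with $c\ge C_U(s)$. We set $G[x]$ to the least $c$ among the offers with $s\ge x$. Using suffix minima, this takes time linear in the number of offers and indices. If $G,G'$ are tables for disjoint sets $U,U'$, then every $(x+y,\ G[x]+G'[y])$ is an offer for $U\cup U'$.

**Definition 2.** The *remainder* of a selection is its weight minus the weight of its heaviest pair. The empty selection has remainder zero.

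The next lemma handles selections with a small remainder. It uses the standard divide-and-conquer method for leave-one-out computations.

**Lemma 3.** *For $Y\ge1$, in time $\tilde O(|U|m^2Y+1)$ we can produce offers for $U$ with the following property. For every selection on $U$ with weight $x$, loss $c$ and remainder at most $Y$, there is an offer $(x,c')$ with $c'\le c$.*

**Proof.** If $U$ is empty, offer $(0,0)$. Otherwise we compute $C_{U\setminus\{i\}}(0),\dots,C_{U\setminus\{i\}}(Y)$ for every $i\in U$.

A recursive call receives a set $J\subseteq U$ and the array for $U\setminus J$. We start with $J=U$. If $|J|>1$, split $J$ into halves $J_1,J_2$. Add the vectors of $J_2$ to a copy of the array and recurse on $J_1$. Then do the same with the roles exchanged. Each vector is added $O(\log 2|U|)$ times.

For every $i$, every pair of $i$ with weight $a$ and loss $b$, and every $0\le y\le Y$, offer $(y+a,\ C_{U\setminus\{i\}}(y)+b)$. For a given selection, take its heaviest pair and let $y$ be its remainder. This gives the required offer. ∎

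For a large remainder, we use an unbalanced convolution.

**Lemma 4.** *Let $G,G'$ be tables with indices starting at zero, and let $X\ge D\ge1$ be integers. Restrict $G$ to indices at most $X$ and values at most $mX$. Restrict $G'$ to indices at most $D$ and values at most $mD$. The min-plus convolution of the restrictions can be computed in time $\tilde O(X\sqrt{mD})$.*

We call this convolution the *$(X,D)$-merge* of $G$ with $G'$.

**Proof.** By monotonicity, both restrictions are prefixes. Cut the first one wherever $\lfloor x/D\rfloor$ or $\lfloor G[x]/(mD)\rfloor$ changes. This gives at most $2X/D+1$ pieces. Each has length at most $D$, and its values differ by less than $mD$.

Subtract from each piece its first value, and convolve it with the second restriction by Fact 1. This costs $\tilde O(D\sqrt{mD})$ per piece. Shift the results back and take entrywise minima. ∎

We now combine the two procedures.

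**Split-BBPS** with input $U\subseteq U_0$ and an integer $R\ge1$

1. If $U$ is empty, return $C_\emptyset$ on $[0,R]$. Otherwise put $Y_*=R^{4/3}/(m|U|^{2/3})$. If $Y_*\ge R$, compute $C_U$ on $[0,R]$ directly and return it.
2. Put $Y=\lceil Y_*\rceil$ and $\lambda=16\lceil\log_2 2R\rceil$. For $j\ge0$, put
$$Z_j=\lambda R^2/2^j,\qquad L_j=\min\{R,\lfloor 2Z_j/Y\rfloor\}.$$
Let $h$ be the least $j$ with $Z_j\le Y^2$.
3. Send each vector of $U$ independently to a uniformly random leaf of a complete binary tree of depth $h$. Let $U_v$ be the set of vectors below the node $v$.
4. Process the nodes from the leaves upward. For $v$ at depth $j$, build a table $G_v$ for $U_v$ on $[0,L_j]$ from these offers:
   - (a) the offers of Lemma 3 for $U_v$ and $Y$;
   - (b) if $j<h$, the entries of the $(\lfloor4Z_j/D\rfloor,D)$-merges of the two children's tables, in both orders, for every $D\in\{2Y,4Y,8Y,\dots\}$ with $D^2\le4Z_j$.
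5. Return the table of the root.

The condition $D^2\le4Z_j$ gives $\lfloor4Z_j/D\rfloor\ge D$, as Lemma 4 requires. Since $Y\le R$, we have $L_0=R$.

**Lemma 5.** *Split-BBPS returns a table for $U$ on $[0,R]$. Every fixed selection on $U$ of weight at most $R$ is covered with probability at least $1/2$.*

**Proof.** All offers are valid, so the output is a table. If the algorithm stops in step 1, it covers every such selection. Otherwise, fix a selection $\sigma$ with pair weights $x_i$ and $\sum_i x_i\le R$. Let $\sigma_v$ be its restriction to $U_v$. Let $x_v$ be the weight of $\sigma_v$ and $y_v$ its remainder. Define
$$Q_j=\sum_{v\text{ at depth }j}\ \sum_{\substack{i,k\in U_v\\ i\ne k}}x_ix_k .$$
Two distinct vectors share a node at depth $j$ with probability $2^{-j}$. Hence $\mathbb E\,Q_j\le R^2/2^j$, and Markov's inequality gives $\Pr[Q_j>Z_j]\le1/\lambda$.

Put $t=\lceil\log_2 2R\rceil$. Then
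$$h+1\le\log_2(\lambda R^2)+2\le 2t+\log_2t+4\le\lambda/2 .$$
So, with probability at least $1/2$, we have $Q_j\le Z_j$ for all $j\le h$. Assume this event.

For every $i\in U_v$ we have $x_v-x_i\ge y_v$. Therefore, for $v$ at depth $j$,
$$x_vy_v\le\sum_{i\in U_v}x_i(x_v-x_i)\le Z_j. \tag{1}$$

We prove by induction from the leaves that $G_v$ covers $\sigma_v$ whenever $x_v\le L_j$. At the root, this is the lemma.

If $y_v\le Y$, the claim follows from step 4(a).

Suppose that $y_v>Y$. By (1), $Y^2<y_v^2\le Z_j$, so $j<h$. Also by (1),
$$x_v<Z_j/Y=2Z_{j+1}/Y .$$
As $x_v$ is an integer not exceeding $R$, we get $x_v\le L_{j+1}$. Both children have weight at most $x_v$, so their tables cover their parts of $\sigma$ by induction.

Let $v'$ be the child containing a heaviest pair of $\sigma_v$, and let $v''$ be the other child. Choose $D\in\{2Y,4Y,\dots\}$ with $D/2<y_v\le D$. Then $D^2<4y_v^2\le4Z_j$, so step 4(b) tries this $D$. With $X=\lfloor4Z_j/D\rfloor$, we have
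$$x_{v''}\le y_v\le D,\qquad x_{v'}\le x_v\le Z_j/y_v<2Z_j/D,$$
and hence $x_{v'}\le X$.

By Lemma 1, the losses of $\sigma_{v'}$ and $\sigma_{v''}$ are at most $mX$ and $mD$, respectively. Thus the entries $G_{v'}[x_{v'}]$ and $G_{v''}[x_{v''}]$ survive the restrictions in the $(X,D)$-merge. The merge makes an offer at $x_v$ whose value is at most the loss of $\sigma_v$. ∎

**Lemma 6.** *Split-BBPS runs in time $\tilde O(|U|m^2+m|U|^{1/3}R^{4/3}+R)$. Within the same time, for one given finite entry $G[x]$ of its output, we can recover a selection of weight at least $x$ and loss at most $G[x]$.*

**Proof.** The empty set costs $O(R)$. For non-empty $U$, the choice of $Y_*$ gives
$$|U|m^2Y_*=R^2\sqrt{m/Y_*}=m|U|^{1/3}R^{4/3}. \tag{2}$$
If $Y_*\ge R$, step 1 costs $O(|U|m^2R)$, which is within the bound by (2).

Otherwise, consider the $2^j$ nodes at depth $j$.

- Their vector sets partition $U$, so step 4(a) costs $\tilde O(|U|m^2Y+2^j)$.
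- Their tables have total length $O(2^jZ_j/Y)=\tilde O(R^2/Y)$. This also bounds $2^j$, because $Z_j>Y^2/2$ for $j\le h$.
- Each node performs $O(\log 2R)$ merges. By Lemma 4, each merge costs $\tilde O\big((Z_j/D)\sqrt{mD}\big)\le\tilde O\big(Z_j\sqrt{m/Y}\big)$. The total at this depth is $\tilde O(R^2\sqrt{m/Y})$.

There are $O(\log2R)$ depths, and $Y_*\le Y\le Y_*+1$. The time bound follows from (2).

To recover a selection, store with each entry the offer that produced it. For an offer from step 4(a), store the vector $i$, its pair and the value $y$, and rerun the dynamic program for $U_v\setminus\{i\}$ on $[0,Y]$. For an offer from step 4(b), scan the children's tables for a minimizing split and continue in both children. Each node is visited at most once. ∎

**Theorem 2.** *With high probability, $F(0),\dots,F(T)$ and an optimal selection for any one of these capacities can be computed in time $\tilde O(nm^2+m\min\{n,T\}^{1/3}T^{4/3})$.*

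**Proof.** Apply Lemma 2. Run Split-BBPS on $U_0$ with $R=2T$ independently $O(\log(nmT))$ times, and let $G$ be the entrywise minimum of the outputs. For each $u\le T$, report the smaller of $G[u]$ and the loss of $\sigma_0$, if $\sigma_0$ exists.

The reported value is never less than $F(u)$. If $F(u)$ is finite and $\sigma_0$ is not optimal, Lemma 2 provides an optimal selection of some weight $x\in[u,2T)$. By Lemma 5 it is covered with high probability, and then $G[u]\le G[x]\le F(u)$. Take a union bound over $u$. The time bound follows from Lemma 6, since $|U_0|=\tilde O(\min\{n,T\})$. ∎

### 4.1 Another improved algorithm for a single capacity

When $w$ is smaller than $T$, we can cut the instance into about $T/w$ parts of capacity $\tilde O(w)$ each. Let $g\ge0$ be the largest integer with $2^g\le T/w$, and put $\Lambda=\ln(32T)$. For $0\le j\le g$, define
$$s_j=\sqrt{wT/2^j},\qquad M_j=(3\Lambda+1)T/2^j,$$
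$$I_j=\{x\in\mathbb Z_{\ge0}:\ |x-T/2^j|\le3\Lambda s_j\}.$$
Since $w\le s_j\le T/2^j$, we have $I_j\subseteq[0,M_j]$. Moreover, $M_g=\tilde O(w)$.

**Window-BBPS** with input $U_0$ and $T$

1. Send each vector independently to a uniformly random leaf of a complete binary tree of depth $g$.
2. At each leaf, run Split-BBPS with $R=\lfloor M_g\rfloor$ independently $\lceil\log_2 8T\rceil$ times, and take the entrywise minimum.
3. Process the internal nodes from the bottom upward. At depth $j$, restrict both children's tables to indices in $I_{j+1}$ and values at most $mM_{j+1}$. Convolve them by Fact 1, and build a table on $I_j$ from the resulting offers.
4. Return the entry of the root at index $T$.

**Theorem 3.** *With high probability, the BBPS problem can be solved in time $\tilde O(nm^2+mT\,w^{2/3})$.*

**Proof.** Apply Lemma 2, and compare $\sigma_0$ with the output of Window-BBPS. That output is never less than $F(T)$. It remains to treat the case in which an optimal selection $\sigma$ on $U_0$ has weight $x\in[T,T+w)$.

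For a node $v$ at depth $j$, the weight $x_v$ of $\sigma_v$ is a sum of independent variables in $[0,w]$. Its mean $x/2^j$ is within $s_j$ of $T/2^j$. Its variance is at most $wx/2^j\le2s_j^2$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,
$$|x_v-T/2^j|\le s_j+2\sqrt\Lambda\,s_j+\tfrac23\Lambda w\le3\Lambda s_j .$$
There are fewer than $2T$ nodes. So, with probability at least $7/8$, every $x_v$ lies in the window $I_j$ of its depth.

Given this event, Lemma 5 shows that all leaves cover their parts of $\sigma$, except with probability at most $T\cdot 1/(8T)=1/8$. By Lemma 1, a part at depth $j$ has loss at most $mM_j$. Hence the restrictions in step 3 keep the entries that cover these parts. By induction the root covers $\sigma$, and by monotonicity its entry at $T$ is at most $F(T)$.

One run therefore succeeds with probability at least $3/4$. We take the best of $O(\log(nmT))$ runs.

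The restrictions in step 3 are contiguous and non-decreasing, so Fact 1 applies. One convolution at depth $j$ costs
$$\tilde O\big(s_j\sqrt{mM_j}\big)=\tilde O\big(T\sqrt{mw}/2^j\big).$$
Thus step 3 costs $\tilde O(T\sqrt{mw})$ in total.

By concavity, the sets $U_v$ at the leaves satisfy
$$\sum_v|U_v|^{1/3}\le2^{2g/3}|U_0|^{1/3}=\tilde O\big((T/w)^{2/3}T^{1/3}\big).$$
By Lemma 6 with $R=\tilde O(w)$, step 2 costs
$$\tilde O\big(nm^2+T+m\,(T/w)^{2/3}T^{1/3}w^{4/3}\big)=\tilde O\big(nm^2+mT\,w^{2/3}\big).$$
A selection is recovered by scanning for a minimizing split at each internal node and applying Lemma 6 at the leaves. ∎

Theorems 1, 2 and 3 are the three parts of the Main Theorem.

**Remark 1.** Up to logarithmic factors and the additive term $nm^2$, Theorem 2 improves on Theorem 1 when $n>\sqrt T$, and Theorem 3 does so when $n>w^{2/3}$.

## 5. CONCLUDING

For integer histograms, we reduced the $O(nm^2T)$ bound for the BBPS problem to $O(nmT)$ deterministically, and to $\tilde O(nm^2+mT^{5/3})$ with high probability. We do not prove that the exponent $5/3$ is optimal. For 0-1 knapsack with optimal value $O(T)$, the exponent $3/2$ is known [8], and reaching it here remains open. The randomized bounds are asymptotic, and we have not tested the algorithms on image data.

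## A. Application to Reversible Data Hiding

The BBPS problem is a substitute for the general MHM problem of Li et al. [2], whose objective is a ratio. Jhong and Wu [1] report that they know of no efficient algorithm for the ratio problem. In this appendix, we allow all pairs again.

**Problem.** (General MHM Problem) Among the selections of weight at least $T$, minimize the mass lying strictly outside the chosen pairs, divided by the weight.

This objective equals $\text{loss}/\text{weight}-1$. We combine our algorithms with the standard linearization of a ratio [12]. Here $\tilde O$ also hides factors polylogarithmic in $H$.

**Corollary 1.** *For integer histograms with largest entry $H$, the general MHM problem can be solved deterministically in time $O(nm(T+H))+\tilde O(nm^2)$, and with high probability in time $\tilde O(nm^2+m(T+H)^{5/3})$.*

**Proof.** Suppose that the instance is feasible. Let $\theta^*$ be the least ratio of loss to weight among feasible selections, and let $\sigma$ attain it. We generate two kinds of candidates.

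First, compute $F$ on $[0,T+2H]$ by Theorem 1 or Theorem 2. Recover a selection for the $u\in[T,T+2H]$ that minimizes $F(u)/u$. This selection is feasible, and its ratio is at most $F(u)/u$. It is therefore optimal if $\sigma$ has weight at most $T+2H$.

Second, for a real $\theta$, let $\sigma_\theta$ choose in each vector a heaviest pair among those minimizing $\text{loss}-\theta\cdot\text{weight}$. This choice changes only at the slopes of the lower convex hull of that vector's (weight, loss) points. Sorting all these slopes and sweeping over them lists the weight and loss of every $\sigma_\theta$ in time $\tilde O(nm^2)$. Keep the feasible one with the best ratio.

Suppose that $\sigma$ has weight greater than $T+2H$. Changing any one of its pairs then preserves feasibility. Every feasible selection satisfies $\text{loss}-\theta^*\cdot\text{weight}\ge0$, with equality for $\sigma$. So each pair of $\sigma$ minimizes this expression in its own vector. It follows that $\sigma_{\theta^*}$ is at least as heavy as $\sigma$ and also has ratio $\theta^*$.

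In either case, the better of the two candidates is optimal. ∎
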